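# Sharp limits of deep least squares in nonlinear functional autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki and Terada (2026) learn a nonlinear functional autoregression by least squares over Urysohn operators whose kernels are sparse ReLU networks, and ask whether this estimator is minimax optimal. We determine its worst-case risk, up to logarithms, as a function of the network size. The worst case is over stationary, exponentially mixing models on $[0,1]^d$ with Gaussian noise of bounded trace and a $\beta$-Hölder kernel depending on $p\ge2$ variables. Their exponent is exact for their tuning. A smaller network improves it if and only if $p>d+1$, and we find the best exponent. This limit holds for every empirical risk minimizer and every data-driven choice among architectures of polynomial size and weights with depth between $C_0\log T$ and $\log^2T$, where $T$ is the sample size. Along a subsequence of sample sizes, it holds for one fixed noise covariance. For $\beta>1/2$, a clipped ridge regression is polynomially faster, so no such tuning is minimax optimal.

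## 1. Introduction

A nonlinear functional autoregressive (NFAR) model describes a time series of functions on $D=[0,1]^d$ by

$$X_{t+1}=\Psi_0(X_t)+\xi_t. \tag{1}$$

An important case, which links these models to operator learning, is the Urysohn operator

$$\Psi_0(x)(u)=\int_D\psi_0(u,v,x(v))\,dv. \tag{2}$$

Suzuki and Terada (2026) gave conditions for (1) to be exponentially $\beta$-mixing. Building on Schmidt-Hieber (2020) and Kurisu, Fukami and Koike (2025), they then analyzed least squares with $\psi_0$ modeled by a deep neural network (DNN). For a $\beta$-Hölder kernel depending on $p$ of its $2d+1$ arguments, their Theorem 4.2 gives the rate $T^{-2\beta/(2\beta+p)}\log^4T$. They left minimax optimality open.

Earlier work does not decide this question. Wang and Ruppert (2015) and Reimherr, Sriperumbudur and Taoufik (2018) studied reproducing kernel estimators for independent observations from models of the form (2). Their rates are expressed through assumed eigenvalue decay. Mas and Roche (2026) treated minimax prediction in the linear autoregression. For neural operators, Reinhardt, Wang and Zech (2024) proved upper bounds for least squares, and Lanthaler and Stuart (2023) proved lower bounds for approximation.

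Lower bounds for least squares itself go back to Birgé and Massart (1993). Chatterjee (2014) and Kur and Rakhlin (2021) developed general theories for convex classes. The latter also explain the main obstacle under random design: a rich class may fit the noise with narrow spikes that do not harm generalization. DNN classes are nonconvex and contain such spikes.

We overcome this obstacle using the integral in (2). Our contributions are the following.

- We show that the worst-case risk with about $N$ parameters is $N^{-\gamma}+N/T$ up to logarithms, with $\gamma$ given in (4). When $p>d+1$, this improves the known rate by a power of $T$.
- We construct a model in which all admissible architectures fail simultaneously to beat $T^{-\gamma/(1+\gamma)}$, up to logarithms. For infinitely many $T$, one covariance operator suffices.
- For $\beta>1/2$ and $p\ge2$, we give a polynomially faster estimator. This answers the question of Suzuki and Terada in the negative.

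Section 2 fixes the setting, and Section 3 states the main results. Section 4 applies them to the question of optimality. All proofs are in the appendix.

## 2. Preliminaries

### 2.1. Notation

Let $\mathcal H=L^2(D)$, with norm $\|\cdot\|$. Fix $M\ge1$ and put $U=D\times D\times[-M,M]$. For a kernel $\psi$ on $U$, define

$$\Psi_\psi(x)(u)=\mathbf 1\{\|x\|_\infty\le M\}\int_D\psi(u,v,x(v))\,dv .$$

The $\beta$-Hölder norm is the sum of the sup norms of the derivatives of order less than $\beta$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorms of those of order $\lceil\beta\rceil-1$. We write $\mathcal N(\delta,\mathcal G)$ for the sup-norm covering number, $|A|$ for Lebesgue measure, and $\mathrm{clip}$ for coordinatewise truncation to $[-1,1]$.

Constants $c,C$ depend only on the parameters fixed in this section, unless stated otherwise. The sample size $T$ is always sufficiently large.

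### 2.2. The model and the estimator

Fix $\beta,R_0,c_\beta>0$, $C_\beta\ge1$, $F\ge R_0+1$, and an integer $2\le p\le2d+1$. Let $\mathcal M$ be the set of models (1)–(2) satisfying the following assumptions.

**Assumption 1.** The $\xi_t$ are i.i.d. centered Gaussian with covariance $Q$, $\operatorname{tr}Q\le1$, and $\xi_t$ is independent of $(X_s)_{s\le t}$. All sample paths are continuous.

**Assumption 2.** The process is stationary, and its $\beta$-mixing coefficients satisfy $\beta_X(j)\le C_\beta e^{-c_\beta(j-1)}$.

**Assumption 3.** The kernel $\psi_0$ is continuous. On $U$ it depends on at most $p$ coordinates and has $\beta$-Hölder norm at most $R_0$.

This is the stationary setting of Theorem 4.2 of Suzuki and Terada, with one Hölder layer and uniform constants.

An *architecture* is a tuple $\mathfrak a=(L,N,S,B)$. The class $\mathcal G_{\mathfrak a}$ consists of the ReLU networks on $U$ with depth at most $L$, width at most $N$, at most $S$ nonzero parameters, all parameters in $[-B,B]$, and sup norm at most $F$. We call $\mathfrak a$ *admissible* if

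$$C_0\log T\le L\le\log^2T,\qquad 1\le N,S\le T^2,\qquad 1\le B\le T,$$

where $C_0$ is a sufficiently large constant. Fully connected networks are included. The *size* of $\mathfrak a$ is $|\mathfrak a|=\min(S,N^2)$.

With $X$ drawn from the stationary law $\pi$, set

$$\hat\ell_T(\psi)=\frac1T\sum_{t=1}^T\|X_{t+1}-\Psi_\psi(X_t)\|^2,\qquad g_\psi=\Psi_\psi-\Psi_{\psi_0},\qquad \mathcal E(\psi)=\mathbb E\|g_\psi(X)\|^2 .$$

A *$\Delta$-minimizer* is a $\psi\in\mathcal G_{\mathfrak a}$ with $\hat\ell_T(\psi)\le\min_{\mathcal G_{\mathfrak a}}\hat\ell_T+\Delta$. The estimator $\hat\psi_{\mathfrak a}$ is any measurable exact minimizer. Its generalization error is $R(\hat\psi_{\mathfrak a})=\mathbb E\,\mathcal E(\hat\psi_{\mathfrak a})$.

Write $\|g\|_T^2=T^{-1}\sum_t\|g(X_t)\|^2$ and $\langle g,\xi\rangle_T=T^{-1}\sum_t\langle g(X_t),\xi_t\rangle$. Times with $\|X_t\|_\infty>M$ contribute equally to every loss, so

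$$\hat\ell_T(\psi_0)-\hat\ell_T(\psi)=2\langle g_\psi,\xi\rangle_T-\|g_\psi\|_T^2. \tag{3}$$

## 3. Main Results

### 3.1. The roles of the two spatial variables

A network treats $u$ and $v$ alike, but the risk does not. Errors that oscillate in $v$ are averaged by the integral. An operator can therefore be approximated with fewer parameters than its kernel.

Dependence on $u$ is not averaged, so a network must spend parameters on it. Statistically it should be cheap, because the noise variance summed over all output directions is at most one. However, nothing forces least squares to use those parameters on $u$. It can move them to $x$ and fit the noise in one output direction of large variance.

These effects lead to the exponent

$$\gamma=\min\Big\{\frac{2\beta}{\bar p},\ \frac{2\beta+p-\bar p}{p}\Big\},\qquad \bar p=\min(p,d+1). \tag{4}$$

### 3.2. The risk of deep least squares

**Theorem 3.1 (Risk at every size).** Let $\mathfrak a$ be admissible with $N\le T$ and $N\le S\le N\log^2T$. For every choice of minimizer,

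$$(\log T)^{-C}\Big(N^{-\gamma}+\frac NT\Big)\le\sup_{\mathcal M}R(\hat\psi_{\mathfrak a})\le(\log T)^{C}\Big(N^{-\gamma}+\frac NT\Big).$$

The tuning $N\asymp T^{p/(2\beta+p)}$ of Suzuki and Terada thus has exactly their exponent. The best choice is $N\asymp T^{1/(1+\gamma)}$, which gives $T^{-\gamma/(1+\gamma)}$. This is polynomially faster precisely when $p>d+1$.

Theorem 3.1 allows the unfavorable model to depend on the architecture. The next result removes this dependence.

**Theorem 3.2 (All architectures simultaneously).** Let $r_T=(\log T)^{-C}T^{-\gamma/(1+\gamma)}$ with $C$ sufficiently large. For each $T$ there is a model in $\mathcal M$ such that, with probability tending to one, $\mathcal E(\psi)\ge r_T$ for every admissible $\mathfrak a$ and every $r_T$-minimizer $\psi\in\mathcal G_{\mathfrak a}$.

The theorem covers any rule for selecting an admissible architecture, including an oracle that knows $\psi_0$. Along a subsequence, the noise need not vary with $T$ either.

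**Theorem 3.3 (One covariance operator).** Let $\nu\in(0,1)$. There is an injective covariance operator $Q$, satisfying Assumption 1, with both of the following properties.

(i) For infinitely many $T$, some model in $\mathcal M$ with covariance $Q$ satisfies the following. With probability at least $1/2$, every minimizer over every admissible architecture has $\mathcal E(\psi)\ge r_T/2$.

(ii) Let $\psi_0=0$. For infinitely many $T$, with probability at least $1/2$, every minimizer over every admissible architecture with $|\mathfrak a|\ge T^\nu/\log T$ has $\mathcal E(\psi)\ge T^{\nu-1}\log^{-10}T$.

## 4. Applications to the question of optimality

### 4.1. Composite kernels

For composite kernels whose $i$th layer is $\beta_i$-Hölder in $t_i$ variables, Suzuki and Terada take $N\asymp T^\nu$ with $\nu=\max_it_i/(2\beta_i+t_i)$. They state the bound $T^{\nu-1}\log^4T$.

The zero kernel belongs to each of their classes. The model in Theorem 3.3(ii) also meets all their conditions on the process, including their sufficient conditions for mixing. Hence, once the constant in their depth $L\asymp\log N$ is large enough, their exponent cannot be improved for their estimator, even at one fixed model.

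### 4.2. A faster estimator

**Theorem 4.1.** Suppose $\beta>1/2$, and let

$$\kappa=\frac{2\beta+\bar p-1}{2\beta+2\bar p-1}.$$

There is a clipped ridge estimator $\check\Psi$, requiring no knowledge of $Q$ or of the active coordinates, such that

$$\sup_{\mathcal M}\mathbb E\int\|\check\Psi(x)-\Psi_{\psi_0}(x)\|^2\,\pi(dx)\le CT^{-\kappa}\log^3T .$$

Since $\bar p\ge2$, we have $\kappa>2\beta/(2\beta+\bar p)\ge\gamma/(1+\gamma)$. Theorems 3.2 and 3.3(i) therefore give the following.

**Corollary 4.2.** Let $\beta>1/2$. Under every rule for selecting an admissible architecture, deep least squares misses the minimax rate over $\mathcal M$ by a power of $T$. Along a subsequence, the same holds over the models with the fixed covariance of Theorem 3.3.

**Example.** For surfaces ($d=2$) and $\beta=2$, the rates up to logarithms are as follows.

| Active variables | Tuning of Suzuki and Terada | Best admissible tuning | Ridge (upper bound) |
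|---|---|---|---|
| $p=3$ | $T^{-4/7}$ | $T^{-4/7}$ | $T^{-2/3}$ |
| $p=5$ | $T^{-4/9}$ | $T^{-6/11}$ | $T^{-2/3}$ |

## 5. Conclusion

We determined how far tuning can improve the estimator of Suzuki and Terada over $\mathcal M$. For $\beta>1/2$, the limit falls polynomially short of the minimax rate.

Our lower bounds concern exact and nearly exact minimizers. They do not cover early stopping or norm penalties. They use constructed covariances, and a particular covariance may allow faster rates. For our examples with nonzero kernel, mixing is verified directly, without the sufficient conditions of Suzuki and Terada. We have not determined the best tuning for general composite classes or the exact logarithmic factors.

## Appendix A. Proof of the upper bound in Theorem 3.1

The first lemma is a version of the oracle inequalities of Kurisu, Fukami and Koike (2025) and Suzuki and Terada (2026). We prove it to make its uniformity explicit.

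**Lemma A.1.** Let $H=1+\log\mathcal N(1/T,\mathcal G_{\mathfrak a})$. Uniformly over $\mathcal M$,
$$R(\hat\psi_{\mathfrak a})\le4\inf_{\mathcal G_{\mathfrak a}}\mathcal E+CH\log T/T .$$

*Proof.* For fixed $\psi$, successive conditioning and $\operatorname{tr}Q\le1$ give
$$\mathbb E\exp\{\tfrac T8(4\langle g_\psi,\xi\rangle_T-\|g_\psi\|_T^2)\}\le1 .$$
Jensen's inequality on a $1/T$-net yields $\mathbb E\sup_\psi(4\langle g_\psi,\xi\rangle_T-\|g_\psi\|_T^2)\le CH/T$. By (3), for every fixed $\psi\in\mathcal G_{\mathfrak a}$,
$$\mathbb E\|g_{\hat\psi}\|_T^2\le2\mathcal E(\psi)+CH/T .$$

Next, $e^{-z}\le1-z/2$ on $[0,1]$ gives
$$\mathbb E\exp\{(\mathcal E(\psi)/2-\|g_\psi(X)\|^2)/(4F^2)\}\le1 .$$
Split the times into $q=\lceil C\log T\rceil$ progressions of step $q$. By Lemma D.2, each subsample is within total variation $T^{-2}$ of an independent one. The same net argument on each progression gives $\mathbb E\sup_\psi(\mathcal E(\psi)/2-\|g_\psi\|_T^2)\le CqH/T$. Combining the two bounds proves the lemma. ∎

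The next lemma uses dual averaging (Nesterov, 2009) and an online-to-batch argument (Cesa-Bianchi, Conconi and Gentile, 2004).

**Lemma A.2 (Bounded compression).** Let $\Phi\in\mathbb R^n$ be a random vector with finitely many values, $|\Phi|_1\le1$ and $|\Phi|_2^2\le b$. Let $(\theta^a)$ be a finite family in $[-1,1]^n$ and let $r\ge1$ be an integer. There are values $\Phi_1,\dots,\Phi_r$ of $\Phi$ and numbers $e_i^a\in[-2,2]$ such that $\tilde\theta^a=\mathrm{clip}(b^{-1}\sum_ie_i^a\Phi_i)$ satisfies
$$\operatorname{avg}_a\mathbb E\langle\theta^a-\tilde\theta^a,\Phi\rangle^2\le nb/r .$$

*Proof.* Draw independent copies $\Phi_i$ of $\Phi$. For each $\theta=\theta^a$, put $z_0=0$ and
$$e_i=\langle\theta-\mathrm{clip}(z_{i-1}),\Phi_i\rangle,\qquad z_i=z_{i-1}+b^{-1}e_i\Phi_i .$$
Let $V(z)=\sum_k\int_0^{z_k}\mathrm{clip}(s)\,ds-\langle\theta,z\rangle$. Then $V(0)=0$, $V\ge-n/2$, and $\nabla V=\mathrm{clip}-\theta$ is 1-Lipschitz. Hence $V(z_i)\le V(z_{i-1})-e_i^2/(2b)$, and $\sum_ie_i^2\le nb$.

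Some $i\le r$ therefore has $\operatorname{avg}_a\mathbb E(e_i^a)^2\le nb/r$. Since $\Phi_i$ is independent of $\Phi_1,\dots,\Phi_{i-1}$, we can fix values of the latter that preserve this bound. Set the remaining coefficients to zero. ∎

**Lemma A.3 (Approximation).** Let $T^{-\gamma/2}\le\epsilon\le c$. For each model in $\mathcal M$ there is a network $\psi$ with $\mathcal E(\psi)\le C\epsilon^2\log^2T$. It has sup norm at most $F$, depth at most $C_0\log T$, parameters in $[-1,1]$, and at most $C\epsilon^{-2/\gamma}\log^2T$ neurons and nonzero parameters.

*Proof.* **Step 1 (Multiscale expansion).** Put $y(x)=(x+M)/(4M)+s_0$ and $z=(u,v,y)$. Let $J$ be the least integer with $2^{-J\beta}\le\epsilon$. Let $\mathcal Z$ be the set of points with a coordinate within $\epsilon^22^{-J}$ of $2^{-J}\mathbb Z$. Averaging over $s_0\in[0,1/2)$, we can fix $s_0$ so that, for independent uniform $u,v$,
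$$\mathbb P\big(\|X\|_\infty\le M,\ (u,v,y(X(v)))\in\mathcal Z\big)\le C\epsilon^2. \tag{5}$$

Extend $\psi_0|_U$ to $z\in[0,1]^{2d+1}$, keeping its active coordinates and a bounded Hölder norm. Let $\Pi_j$ be its piecewise Taylor polynomial on dyadic cubes of side $2^{-j}$, with $\Pi_{-1}=0$. Then $\|\psi_0-\Pi_j\|_\infty\le C2^{-j\beta}$. Equivalence of norms on polynomials gives
$$\Pi_j-\Pi_{j-1}=C_*2^{-j\beta}\sum_{|\mathbf i|<\beta}\theta_{j,\mathbf i}(\lfloor2^jz\rfloor)\,\{2^jz\}^{\mathbf i},\qquad|\theta_{j,\mathbf i}|\le1. \tag{6}$$
Here braces denote fractional parts, and each array depends on at most $p$ indices.

**Step 2 (Compression of one array).** Fix $j$ and $\mathbf i=(\mathbf i_u,\mathbf i_v,\mathbf i_y)$, and write $\lfloor2^jz\rfloor=(a,c,l)$. Draw $X\sim\pi$ and an independent uniform $w\in[0,1)^d$. For each $c$, let $y_c=y(X(2^{-j}(c+w)))$. Set $f(c)=\lfloor2^jy_c\rfloor$ with conditional probability
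$$\mathbf 1\{\|X\|_\infty\le M\}\,w^{\mathbf i_v}\{2^jy_c\}^{\mathbf i_y},$$
and $f(c)=-1$ otherwise. Define $\Phi_{c,l}=2^{-jd}\mathbf 1\{f(c)=l\}$.

For any array $\theta$, the operator with kernel $\theta(\lfloor2^jz\rfloor)\{2^jz\}^{\mathbf i}$ maps $X$ to
$$u\mapsto\{2^ju\}^{\mathbf i_u}\,\mathbb E\big[\langle\theta(\lfloor2^ju\rfloor,\cdot,\cdot),\Phi\rangle\mid X\big].$$
By Jensen's inequality, its mean squared norm is at most $\operatorname{avg}_a\mathbb E\langle\theta(a,\cdot,\cdot),\Phi\rangle^2$.

Apply Lemma A.2 with $n=2^{j(d+1)}$, $b=2^{-jd}$ and $r=r_j:=\lceil2^{j(1-2\beta)}\epsilon^{-2}\rceil$. It gives an array
$$\tilde\theta(a,c,l)=\mathrm{clip}\Big(\sum_{i\le r_j}e_i^a\,\mathbf 1\{f_i(c)=l\}\Big). \tag{7}$$
Substituting it in (6) changes the operator by at most $C_*2^{-j\beta}(2^j/r_j)^{1/2}\le C\epsilon$ in $L^2(\pi;\mathcal H)$.

**Step 3 (Choice of levels).** Make this substitution at each level $j\le J$ with $r_j2^{jd}<2^{jp}$. Call the resulting version of $\Pi_J$ the kernel $\psi^\dagger$. Then $\mathcal E(\psi^\dagger)\le C\epsilon^2\log^2T$.

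Compressed levels satisfy $2^{j(p+2\beta)}>\epsilon^{-2}$, and the arrays (7) are bounded by one. Thus $\|\psi^\dagger\|_\infty\le R_0+1/2$ on $U$ for small $\epsilon$. Moreover, for $j\le J$,
$$\min\{2^{jp},r_j2^{jd}\}\le C\min\{2^{jp},2^{j(d+1-2\beta)}\epsilon^{-2}\}\le C\epsilon^{-2/\gamma}. \tag{8}$$
Indeed, if $p\le d+1$, the first entry is at most $C\epsilon^{-p/\beta}$. If $p>d+1\ge2\beta$, the second is at most $C\epsilon^{-(d+1)/\beta}$. Otherwise the first increases in $j$, the second decreases, and they meet at the value $\epsilon^{-2p/(2\beta+p-d-1)}$.

**Step 4 (The network).** Outside $\mathcal Z$, each step function at a grid point equals a difference of two ReLUs. A bounded number of layers therefore computes the integer parts, fractional parts and cube indicators exactly there. An uncompressed array costs $O(2^{jp})$ parameters.

For (7), the indicators of the $u$-cubes and $v$-cubes give all $e_i^a$ and $f_i(c)$ through $O(r_j2^{jd})$ weights. For integers $f,l$ and $|e|\le2$,
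$$e\,\mathbf 1\{f=l\}=(e-2|f-l|)_+-(-e-2|f-l|)_+ .$$
So every array has cost bounded by (8).

Compute the $O(\log T)$ products in (6) to accuracy $\epsilon$ by Lemma D.1(ii). Add them and truncate to $[-F,F]$. Outside $\mathcal Z$ the truncation is inactive, and the result is within $C\epsilon$ of $\psi^\dagger$. By (5), the set $\mathcal Z$ adds at most $C\epsilon$ to the $L^2(\pi;\mathcal H)$ error.

Only boundedly many layers have parameters that grow with $T$, and these are at most $T^C$. Lemma D.1(iii) completes the construction. ∎

*Proof of the upper bound.* Choose $\epsilon$ with $C\epsilon^{-2/\gamma}\log^2T=N$, and apply Lemmas A.1, A.3 and D.1(i). If this $\epsilon$ exceeds $c$, then $N\le C\log^2T$, and the trivial bound $R\le4F^2$ suffices. ∎

## Appendix B. Proofs of the lower bounds in Section 3.2

### B.1. Construction of the models

For use in Theorem 3.3, we start from a *background field* $\xi^\circ=\sum_{i\le r_0}Z_i^\circ\varphi_i$ with $\mathbb E\|\xi^\circ\|_\infty^2\le1/16$. The $\varphi_i$ are continuous and vanish on $\{v_1\le3w\}$ for some $w\in(0,1/4]$. For Theorems 3.1 and 3.2, take $\xi^\circ=0$ and $w=1/4$.

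In this appendix, multiplicative constants and the threshold for $T$ may depend on the background. Powers of logarithms do not. All variables denoted by $Z$ or $G$ are independent standard normal.

Let $\tau=1/\log T$, and let $K$ be a perfect square with $\log^{7p}T\le K\le T$. Choose $k\in\{0,p-\bar p\}$ with $\gamma=(2\beta+k)/(\bar p+k)$. Put
$$s=\bar p-1,\qquad m=\big\lceil(K\log^6T)^{1/(\bar p+k)}\big\rceil,\qquad n=m^{s+k+1}.$$
Then $1\le s\le d$, $k\le d$ and $m\ge\log^7T$. Consequently,
$$n\asymp K\log^6T,\qquad \max(m^s,m^{k+1})\le n/m\le C\tau K. \tag{9}$$
Let $D_i=\{iw\le v_1<(i+1)w\}$ for $i=0,1,2$, and $D_3=\{v_1\ge3w\}$.

**The kernels.** A *bump* below is a rescaled copy of a fixed nonzero smooth function with values in $[0,1]$ and support inside a unit cube.

Cut $D_2$ along its first $s$ coordinates into $m^s$ equal *output boxes*. Place on them bumps $b_a$ depending on those coordinates. If $k\ge1$, cut $D_1$ in the same way along $k$ coordinates, giving a family $\mathcal A$ of $m^k$ boxes with bumps $\rho_A$. If $k=0$, put $\mathcal A=\{D_0\}$ and $\rho_{D_0}\equiv1$ on $D$. Let $h_1,\dots,h_m$ be bumps on the $m$ equal subintervals of $[\tau,2\tau]$, extended to odd functions.

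For $\omega\in\{0,1\}^n$, define
$$\psi_\omega(u,v,x)=\alpha\sum_{a}\sum_{A\in\mathcal A}\sum_{l}\omega_{aAl}\,b_a(u)\rho_A(v)h_l(x),\qquad\alpha=\tau(\tau/m)^\beta .$$
The summands have disjoint supports. Derivatives of order $j$ are $O(\alpha(m/\tau)^j)$, so the Hölder norm is $O(\tau)$. The kernel uses $\bar p+k\le p$ coordinates. Thus Assumption 3 holds. Set
$$\epsilon^2=\alpha^2m^{-k}=\tau^{2+2\beta}n^{-\gamma},\qquad\text{so that}\qquad\tau^{3+2\beta+6\gamma}K^{-\gamma}\le\epsilon^2\le K^{-\gamma}. \tag{10}$$

**The noise.** For a box $A$, choose a continuous $\chi_A:D\to[0,1]$, compactly supported in the interior of $A$, that equals one on all but a fraction $T^{-3}$ of $A$. Cut $A$ into $T^{10}$ equal slices $A_j$, and put $W_A=\sum_jG_{A,j}\chi_{A_j}$. Define
$$\xi=\xi^\circ+\sum_{A\in\mathcal A\cup\{D_0\}}\big(\tau Z_A\chi_A+\sigma_AW_A\big)+\tau^2(W_{D_2}+W_{D_3}),\qquad\sigma_A=\frac{\tau w}{K|A|}\le\tau. \tag{11}$$
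This field is continuous and Gaussian, and its covariance has trace at most one.

Call $\xi$ *typical* if all its normal variables have modulus less than $\frac12\log T$. There are at most $T^{12}$ of them. The probability $\delta_T$ of being atypical is therefore smaller than every power of $T$.

**Lemma B.1.** The kernel $\psi_0=\psi_\omega$ and the noise (11) define a model in $\mathcal M$, and $\mathbb E\|\Psi_{\psi_\omega}(X)\|^2\le\epsilon^2$.

*Proof.* We have $\Psi_0(x)=\sum_ay_a(x)b_a$ with $|y_a|\le\alpha\le\tau/2$. Thus $X_{t+1}=\xi_t$ outside $D_2$. Suppose $\sup_{D_2}|\xi_t|<\tau/2$, as holds when $\xi_t$ is typical. Then $|X_{t+1}|<\tau$ on $D_2$. Since the kernel vanishes for $|x|<\tau$, whatever $X_t$ is,
$$X_{t+2}=\Psi_0(\xi_t)+\xi_{t+1}. \tag{12}$$

Starting from the most recent such time defines a stationary solution on $\mathbb Z$. Two solutions driven by the same noise agree after $j$ steps unless $j-1$ consecutive innovations are atypical. Hence $\beta_X(j)\le\delta_T^{j-1}$.

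The last claim is immediate for $k=0$. For $k\ge1$, the integrals over the boxes $A\in\mathcal A$ are independent, centered by oddness, and bounded in norm by $\alpha|A|$. Their sum has second moment at most $\alpha^2m^{-k}$. ∎

Below we write $X=\Psi_0(X')+\xi$, with $X'\sim\pi$ independent of $\xi$. Extend kernels by zero for $|x|>M$, and put
$$I_\psi=\int_D\psi(\cdot,v,X(v))\,dv,\qquad \iota(\xi)=\mathbf 1\{\sup\nolimits_{D_3}|\xi|\le M\}.$$
For typical $\xi$ we have $|X|\le1$ outside $D_3$, so $\Psi_\psi(X)=\iota I_\psi$. Chebyshev's inequality gives $\mathbb P(\iota=1)\ge1/2$.

### B.2. Small networks

**Lemma B.2.** Fix $C_1>0$. There is an $\omega$ such that, in the model with kernel $\psi_\omega$, we have $\mathcal E(\psi)\ge\tau\epsilon^2$ for every $\psi\in\mathcal G_{\mathfrak a}$ with $\mathfrak a$ admissible and $|\mathfrak a|\le C_1K$.

*Proof.* Let $J_\psi$ be the centered version of $\int_{D_0\cup D_1}\psi(\cdot,v,\xi(v))\,dv$. The map $\psi\mapsto J_\psi$ does not depend on $\omega$. It is 1-Lipschitz from the sup norm to $L^2(\mathbb P;\mathcal H)$.

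The restriction of $X$ to $D_0\cup D_1$ equals that of $\xi$ and is independent of the rest of $X$. Conditioning on the rest gives
$$\mathcal E(\psi)\ge\tfrac12\mathbb E\|J_\psi-J_{\psi_\omega}\|^2-4F^2\delta_T. \tag{13}$$

Fix $\omega,\omega'$ and put $f_{aA}=\sum_l(\omega-\omega')_{aAl}h_l$. This function is odd, bounded by one, and $Cm/\tau$-Lipschitz. By (9),
$$\Big\|\int_A\rho_A(v)f_{aA}(\xi(v))\,dv-f_{aA}(\tau Z_A)\int_A\rho_A\Big\|_{L^2(\mathbb P)}\le C|A|\Big(\frac{m^{k+1}}K+T^{-3}\Big)=o(|A|).$$
Also $\mathbb Ef_{aA}(\tau Z_A)^2\ge cm^{-1}\#\{l:\omega_{aAl}\ne\omega'_{aAl}\}$. The $b_a$ are orthogonal with $\|b_a\|^2\asymp m^{-s}$, and different boxes $A$ are independent. Writing $d_H$ for Hamming distance, we obtain
$$\mathbb E\|J_{\psi_\omega}-J_{\psi_{\omega'}}\|^2\ge\epsilon^2\big(c\,d_H(\omega,\omega')/n-o(1)\big).$$
The Varshamov–Gilbert bound now gives $2^{n/8}$ elements $J_{\psi_\omega}$ that are $c_*\epsilon$-separated, for some $c_*>0$.

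Every network in the statement has at most $CK\log^2T$ nonzero parameters. By Lemma D.1(i), their union has entropy $O(K\log^5T)=o(n)$ at scale $c_*\epsilon/8$. So some $J_{\psi_\omega}$ is at distance at least $c_*\epsilon/4$ from every $J_\psi$. The claim follows from (13). ∎

### B.3. Large networks

The fields $W_A$ rule out spikes. Integration along their rapid oscillations convolves every kernel with a Gaussian density in $x$. This is a discrete form of smoothing by occupation densities (Geman and Horowitz, 1980).

In this subsection, $K\ge T^{\nu_0}$ for some fixed $\nu_0>0$. Let $\mathcal G^*$ consist of $\psi_\omega$ and all networks with admissible architectures.

**Lemma B.3.** There is a linear space $\mathcal V$ of bounded real functions of $(X',\xi)$, with $\dim\mathcal V\le CK\log^2T$, having the following property. To each $\psi\in\mathcal G^*$ corresponds $\tilde\Psi_\psi\in\mathcal V\otimes\mathcal H$, bounded by $2F$, such that with probability at least $1-T^{-4}$,
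$$\sup_{\psi\in\mathcal G^*}\|\Psi_\psi(X)-\tilde\Psi_\psi(X',\xi)\|\le CT^{-2}.$$

*Proof.* **Step 1 (Averaging).** Let $Y$ collect the variables $y_a(X')$, $Z_A$ and $Z_i^\circ$. Given $Y$, the integral $I_\psi$ is a constant plus independent terms, one for each slice. Each term has norm at most $F$ times the volume of its slice, and each slice has volume at most $T^{-10}$.

The conditional variance of $I_\psi$ is thus at most $F^2T^{-10}$. The bounded differences inequality gives
$$\mathbb P\big(\|I_\psi-\mathbb E(I_\psi\mid Y)\|>2FT^{-2}\big)\le e^{-T^6/2}.$$
Lemma D.1(i) gives $\log\mathcal N(T^{-2},\mathcal G^*)\le T^3$. Hence the deviation is $O(T^{-2})$ uniformly over $\mathcal G^*$, except with probability $e^{-T}$.

**Step 2 (Polynomial approximation).** Consider the following pieces $E$ of $D$.

| Piece $E$ | $y_E$ | $b_E$ | $\sigma_E$ |
|---|---|---|---|
| $A\in\mathcal A\cup\{D_0\}$ | $\tau Z_A$ | $1$ | $\sigma_A$ |
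| output box $a$ | $y_a(X')$ | $b_a$ | $\tau^2$ |
| $D_3$ | $(\tau Z_i^\circ)_i$ | $(\varphi_i/\tau)_i$ | $\tau^2$ |

Outside a set of $v$ of total measure at most $2T^{-3}$, the conditional law of $X(v)$ for $v\in E$ is normal with mean $\langle y_E,b_E(v)\rangle$ and variance $\sigma_E^2$. If $k=0$, then $X=0$ on the remaining slab $D_1$. Let $\psi_\sigma(u,v,x)=\mathbb E\psi(u,v,x+\sigma G)$. Up to a deterministic element of $\mathcal H$ and an error $O(T^{-3})$,
$$\mathbb E(I_\psi\mid Y)=\sum_E\int_E\psi_{\sigma_E}\big(\cdot,v,\langle y_E,b_E(v)\rangle\big)\,dv .$$

The $L^2$ norms of the Hermite polynomials give $|\partial_x^r\psi_\sigma|\le F\sqrt{r!}\,\sigma^{-r}$. For typical $\xi$, all coordinates of $y_E$ lie in $[-1,1]$. Partition this cube into cells on which $\langle y_E,b_E(v)\rangle$ varies by at most $\sigma_E/2$ for every $v$. On each cell, Taylor expansion in $x$ of degree less than $r=\lceil2\log_2T\rceil$ gives a polynomial in $y_E$, with error at most $F2^{-r}$.

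Extend these piecewise polynomials by zero outside the cubes, sum them with the deterministic term, and multiply by $\iota$. This defines $\tilde\Psi_\psi$. Let $\mathcal V$ be spanned by $\iota$ and by its products with the monomials on the cells. These functions do not depend on $\psi$. By (9),
$$\dim\mathcal V\le1+Cr\Big(\sum_A\sigma_A^{-1}+m^s\tau^{-2}\Big)+(Cr\tau^{-3})^{r_0}\le CK\log^2T .\qquad∎$$

**Lemma B.4.** There is an absolute constant $C_1\ge1$ with the following property. Suppose that $\omega=0$ or $\epsilon^2\le\tau^3K/T$. Then, with probability tending to one uniformly in $K$ and $\omega$, every $(\tau^3K/T)$-minimizer over every admissible architecture with $|\mathfrak a|\ge C_1K$ satisfies $\mathcal E(\psi)\ge\tau^8K/T$.

*Proof.* Put $\Gamma=\tau^2K/T$.

**Step 1 (A family of competitors).** Let $\Lambda(z)=(1-|z|)_+$ and $\Lambda_i(x)=\Lambda(Kx/\tau-2i+1)$ for $1\le i\le K$. For $e\in\{0,1\}^K$ and $0\le\lambda\le1$, define
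$$\psi^*(u,v,x)=\lambda\min\Big\{\sum_ie_i\Lambda_i(x),\ (1-v_1/w)_+\Big\}.$$

We implement this with width $O(\sqrt K)$, using a device of the kind in Daubechies et al. (2022). Put $z=Kx/\tau$ and split $[0,2K]$ into $\sqrt K$ equal blocks. Let $q_i(z)$ be the minimum of one and the distance from $z$ to the complement of block $i$. Let $\phi(z)=\operatorname{dist}(z,4\sqrt K\,\mathbb Z)$ on $[0,2K]$, extended by constants. After relabeling $e$,
$$\sum_ie_i\Lambda_i(x)=\sum_{j\le\sqrt K}\min\Big\{\Lambda(\phi(z)-2j+1),\ \sum_{i\le\sqrt K}e_{ij}q_i(z)\Big\}.$$
This uses bounded depth, width $O(\sqrt K)$, and $O(K)$ parameters of size $O(T^2)$. By Lemma D.1(iii), $\psi^*\in\mathcal G_{\mathfrak a}$ whenever $\mathfrak a$ is admissible and $|\mathfrak a|\ge C_1K$.

**Step 2 (A competitor fits the noise).** Let $\eta_t=\langle\xi_t,1\rangle$. Its standard deviation $\varsigma$ is at least $c\tau$. Define
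$$\Phi_i(\xi)=\iota(\xi)\int_{D_0}\min\{\Lambda_i(\xi(v)),1-v_1/w\}\,dv,$$
$$U_i=\frac1T\sum_{t=1}^T\Phi_i(\xi_{t-1})\eta_t,\qquad V=\sum_i(U_i)_+ .$$
Note that $\Phi_i\ge0$ and $\sum_i\Phi_i\le1$.

On almost all of $D_0$ we have $K\xi(v)/\tau=KZ_{D_0}+G$, where $G$ is the variable of the slice containing $v$. Thus $\mathbb E(\Phi_i\mid Z_{D_0})\ge c$ when $|KZ_{D_0}-2i+1|\le1/4$. It follows that $\mu_i:=\mathbb E\Phi_i^2\ge c/K\ge c/T$.

We have $\mathbb EU_i=0$ and $\mathbb EU_i^2=\varsigma^2\mu_i/T$. Separating even and odd times gives two sums of independent centered variables, so
$$\mathbb EU_i^4\le C\varsigma^4(T\mu_i+T^2\mu_i^2)/T^4\le C(\mathbb EU_i^2)^2 .$$
Hölder's inequality yields $\mathbb E(U_i)_+\ge c\varsigma(KT)^{-1/2}$. Hence $\mathbb EV\ge c\varsigma\sqrt{K/T}$.

Resampling $\xi_t$ changes $V$ by at most $(|\eta_t|+|\eta_t'|+2|\eta_{t+1}|)/T$. The Efron–Stein inequality gives $\operatorname{Var}V\le C\varsigma^2/T$. Therefore $V\ge c_1\sqrt\Gamma$ with probability tending to one, for some $c_1\in(0,1)$.

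Choose $e_i=\mathbf 1\{U_i>0\}$ and $\lambda=c_1\sqrt\Gamma/2$. When $\xi_0,\dots,\xi_{T-1}$ are typical, $\langle\Psi_{\psi^*},\xi\rangle_T=\lambda V$ and $\|\Psi_{\psi^*}\|_T\le\lambda$. By Lemma B.1 and martingale orthogonality,
$$\mathbb E\|\Psi_{\psi_0}\|_T^2\le\tau\Gamma,\qquad\mathbb E\langle\Psi_{\psi_0},\xi\rangle_T^2\le\tau\Gamma/T=o(\Gamma^2).$$
So (3) gives, with probability tending to one,
$$\hat\ell_T(\psi_0)-\hat\ell_T(\psi^*)\ge2\lambda V-2\lambda^2-o_{\mathbb P}(\Gamma)\ge c_1^2\Gamma/4 .$$
Every near-minimizer $\psi$ in the statement has loss at most $\hat\ell_T(\psi^*)+\tau\Gamma$. By (3) again, all of them satisfy
$$\langle g_\psi,\xi\rangle_T\ge c\Gamma. \tag{14}$$

**Step 3 (From the sample to the population).** Let $(\phi_j)$ be an $L^2(\mathbb P)$-orthonormal basis of $\mathcal V$, and put
$$\zeta^2=\sum_j\Big\|\frac1T\sum_t\phi_j(X_{t-1},\xi_{t-1})\,\xi_t\Big\|^2 .$$
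Martingale orthogonality gives $\mathbb E\zeta^2\le\dim\mathcal V/T$. Hence $\zeta^2\le\tau^{-3}K/T$ with probability tending to one.

Apply Lemma B.3 at all $T$ sample points, and then the Cauchy–Schwarz inequality. With probability tending to one, for all $\psi\in\mathcal G^*$,
$$\langle g_\psi,\xi\rangle_T\le\zeta\,\|\tilde\Psi_\psi-\tilde\Psi_{\psi_0}\|_{L^2(\mathbb P;\mathcal H)}+T^{-1}\le\zeta\big(\mathcal E(\psi)^{1/2}+CT^{-2}\big)+T^{-1}.$$
Together with (14), this gives $\mathcal E(\psi)\ge c\tau^7K/T\ge\tau^8K/T$. ∎

### B.4. Proofs of the theorems

*Proof of the lower bound in Theorem 3.1.* If $N\ge T^{1/(1+\gamma)}$, the term $N/T$ dominates. Since $|\mathfrak a|\ge N$, we can apply Lemma B.4 with $\omega=0$ and $K$ the largest square not exceeding $N/C_1$.

Otherwise $N^{-\gamma}$ dominates. Let $K$ be the least square at least $N\log^{7p}T$. Then $|\mathfrak a|\le K\le T$, and Lemma B.2 and (10) apply. ∎

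*Proof of Theorem 3.2.* Let $K$ be the least square at least $T^{1/(1+\gamma)}\log^3T$. By (10),
$$\epsilon^2\le T^{-\gamma/(1+\gamma)}\le\tau^3K/T .$$
Take $C_1$ from Lemma B.4 and then $\omega$ from Lemma B.2. In this one model, Lemma B.2 covers $|\mathfrak a|\le C_1K$ and Lemma B.4 covers $|\mathfrak a|\ge C_1K$. ∎

*Proof of Theorem 3.3.* Write $\|\xi\|_*=(\mathbb E\|\xi\|_\infty^2)^{1/2}$.

**Step 1 (Stability).** Fix $T$, $\omega$ and the field (11). Replace this field by continuous centered Gaussian fields converging to it in $\|\cdot\|_*$.

The condition behind (12) is open in the sup norm. The perturbed models therefore eventually belong to $\mathcal M$. Couple the innovations. By (12) and continuity of $\Psi_0$, the stationary solutions converge in probability in the sup norm.

Also $\mathbb P(\|X\|_\infty=M)=0$. Indeed, given $X'$, this norm is a convex function of finitely many normal variables whose value at zero is less than $M$. Its level set at $M$ is the boundary of a convex set, which is Lebesgue null.

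For fixed $T$, the class $\mathcal G^*$ is equicontinuous on $U$. Hence $\mathcal E$ converges uniformly on $\mathcal G^*$, and $\hat\ell_T$ converges uniformly in probability. With probability approaching one, exact minimizers for the perturbed sample are then $(\tau^3K/T)$-minimizers for the original sample.

Consequently, for large $T$, the lower bounds above persist in a $\|\cdot\|_*$-neighborhood of (11). There they hold for exact minimizers, with half the bound and probability at least $1/2$.

**Step 2 (Iteration).** Choose a sequence $(\chi_j)$, dense in $\mathcal H$, of continuous functions that each vanish near $\{v_1=0\}$. Start with the zero background.

At stage $j$, construct the field $\xi^{(j)}$ of (11) at a large sample size $T_j>T_{j-1}$. For odd $j$, choose $K$ and $\omega$ as in Theorem 3.2. For even $j$, take $\omega=0$ and the largest square $K\le T_j^\nu/(C_1\log T_j)$.

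Use $\xi^{(j)}+a_jZ_j\chi_j$ as the next background, with $a_j>0$ and a new normal variable $Z_j$. This field has finite rank and vanishes near $\{v_1=0\}$.

The Gaussian maximal inequality gives $\|\xi-\xi^\circ\|_*\le C(\log T)^{-1/2}$ in (11). All increments can therefore be made as small as we wish. Choose them with total norm at most $1/4$, and so that the limit lies in each neighborhood from Step 1.

The limit is a continuous centered Gaussian field. Its covariance dominates $a_j^2\chi_j\otimes\chi_j$ for every $j$, so it is injective. The odd stages prove (i), and the even stages prove (ii). ∎

## Appendix C. Proof of Theorem 4.1

Put $z(v)=(v,(x(v)+M)/(4M))$. Let $I$ range over the subsets of $\bar p$ of these $d+1$ coordinates. For each $j\ge0$, multi-index $|\mathbf i|<\beta$ on $I$, and dyadic cube $E\subset[0,1)^I$ of side $2^{-j}$, define the feature
$$\phi_{I,j,\mathbf i,E}(x)=(j+1)2^{j(\bar p/2-\beta)}\,\mathbf 1\{\|x\|_\infty\le M\}\int_D\mathbf 1_E(z_I(v))\{2^jz_I(v)\}^{\mathbf i}\,dv .$$

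The integrals sum over $E$ to at most one. Each is at most $2^{-j(\bar p-1)}$, because $I$ contains at least $\bar p-1$ coordinates of $v$. Thus level $j$ has $O(2^{j\bar p})$ features, with sum of squares at most $C(j+1)^22^{j(1-2\beta)}$. Since $\beta>1/2$, the vector $\phi(x)$ is bounded in $\ell^2$.

Apply the expansion (6) to $\psi_0(u,\cdot,\cdot)$, using all levels. It gives
$$\Psi_{\psi_0}(x)(u)=\langle\theta_u,\phi(x)\rangle,\qquad|\theta_u|_2^2\le C\sum_j(j+1)^{-2}\le C .$$
Let $\Sigma=\mathbb E\,\phi(X)\otimes\phi(X)$, $\lambda=T^{-\kappa}$ and $2^J\asymp T^{1/(2\beta+2\bar p-1)}$. Separating the levels $j\le J$ from the others gives
$$\operatorname{tr}[\Sigma(\Sigma+\lambda)^{-1}]\le C2^{J\bar p}+C\lambda^{-1}J^22^{J(1-2\beta)}\le CT^{1-\kappa}\log^2T. \tag{15}$$

Take $q=\lceil C\log T\rceil$ and $n=\lfloor T/q\rfloor$. For each $u$, run ridge regression with penalty $\lambda$ on the covariates $\phi(X_{iq})$ and responses $X_{iq+1}(u)\mathbf 1\{\|X_{iq}\|_\infty\le M\}$, $i\le n$. Define $\check\Psi(x)(u)$ by clipping the prediction to $[-F,F]$.

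By Lemma D.2, treating the pairs $(X_{iq},X_{iq+1})$ as independent changes the risk by $O(1/T)$. For independent pairs the regression is well specified, with noise variance at most $\mathbb E\xi_1(u)^2$. Clipping does not increase the error. Lemma D.3 and (15) bound the risk at $u$ by
$$CT^{-\kappa}\big(1+\mathbb E\xi_1(u)^2\log^3T\big).$$
Integrating over $u$ and using $\operatorname{tr}Q\le1$ proves the theorem. ∎

## Appendix D. Technical lemmas

**Lemma D.1.**

(i) (Ohn and Kim, 2022, Proposition 8, after rescaling the input.) For admissible $\mathfrak a$ and $0<\delta<1$, we have $\log\mathcal N(\delta,\mathcal G_{\mathfrak a})\le CSL\log(T/\delta)$.

(ii) (Schmidt-Hieber, 2020, Appendix A.) The product of a fixed number of inputs in $[0,1]$ can be approximated uniformly within $\epsilon$ by a network of bounded width, depth $O(\log(1/\epsilon))$, and parameters in $[-1,1]$. A signed factor is handled through its positive and negative parts.

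(iii) Suppose the $i$th affine map of a network has parameters bounded by $B_i\ge1$. The same function has a representation with parameters in $[-1,1]$, using $O(1+\sum_i\log B_i)$ extra layers of width four. The original layers need at most four times as many parameters.

For (iii), divide the $i$th weight matrix by $B_i$ and its bias by $\prod_{l\le i}B_l$. By homogeneity, this divides the output by $\prod_iB_i$. Repeated doubling of its positive and negative parts, followed by one scaling, restores it.

**Lemma D.2** (Yu, 1994). The joint law of $n$ blocks of a stationary process, separated by time gaps of at least $q$, is within total variation $n\beta_X(q)$ of the product of their laws.

**Lemma D.3** (Mourtada and Rosasco, 2022, Theorem 1, in its Hilbert space form). Suppose $|\phi|\le b$, $\mathbb E(Y\mid\phi)=\langle\theta,\phi\rangle$ and $\operatorname{Var}(Y\mid\phi)\le\sigma^2$. Let $\Sigma=\mathbb E\,\phi\otimes\phi$. For $n$ independent observations, the minimizer of $n^{-1}\sum_i(Y_i-\langle\vartheta,\phi_i\rangle)^2+\lambda|\vartheta|^2$ has expected excess prediction risk at most
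$$\Big(1+\frac{b^2}{\lambda n}\Big)^2\Big(\lambda|\theta|^2+\frac{\sigma^2}n\operatorname{tr}[\Sigma(\Sigma+\lambda)^{-1}]\Big).$$
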